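# Global convergence of two limited-memory methods with minimum violation of quasi-Newton equations without uniform convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Vlček and Lukšan (2020) proved that their two limited-memory methods, based on the block BFGS update, converge for uniformly convex functions. We add three scale-invariant rules which involve no restart, discard no stored pair and preserve the quasi-Newton equation with the latest stored pair. For the resulting algorithm with Wolfe steps, any fixed memory and any differentiable function, the geometric mean of the gradient norms is at most a constant times that of the norms of the gradient differences. Hence the iterates cannot converge to a nonstationary point of a $C^1$ function. If the initial level set is bounded, the gradients tend to zero for every convex $C^1$ function. They tend to zero along a subsequence for every real analytic function with such a level set, provided that the function is monotone along each step. For convex functions with Hölder continuous gradient we obtain the orders of convergence of the gradient method. For the unchanged algorithm we prove convergence for convex $C^2$ functions with a bounded level set, and a dimension-free linear rate for uniformly convex functions with Lipschitz gradient.

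**Keywords:**
Unconstrained minimization, variable metric methods, limited-memory methods, global convergence, nonconvex functions, rate of convergence

## 1 Introduction

In this paper we study limited-memory variable metric methods for the problem

$$\min f(x):\ x\in\mathcal R^N,$$

where $f$ is differentiable. The iterates are $x_{k+1}=x_k+s_k$, $s_k=-t_kH_kg_k$, where $g_k=\nabla f(x_k)$, $t_k>0$ and $H_k$ is symmetric positive definite. We put

$$y_k=g_{k+1}-g_k,\quad b_k=s_k^Ty_k,\quad \sigma_k=-g_k^Ts_k,\quad h_k=g_k^TH_kg_k,$$

so that $t_k=\sigma_k/h_k$. All steps are supposed to satisfy the Wolfe conditions, which read

$$f(x_k)-f(x_{k+1})\ge\varepsilon_1\sigma_k,\qquad b_k\ge(1-\varepsilon_2)\sigma_k, \tag{1.1}$$

with $0<\varepsilon_1<\varepsilon_2<1$.

Vlček and Lukšan [16] derived two positive definite block updates which minimize a measure of violation of the earlier quasi-Newton (QN) equations. Their Algorithm 5.1, called Algorithm VL here, combines these updates with corrections for conjugacy. When a safeguard fails, it uses the BNS form [3] of the L-BFGS update [9].

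Theorem 6.1 in [16] gives $g_k\to0$ if all eigenvalues of the Hessian lie in an interval $[\underline G,\overline G]\subset(0,\infty)$. Its proof bounds from below the squared cosine of the angle between $s_k$ and $-g_k$. The bound is at most $(N\kappa)^{-N}$, where $\kappa=\overline G/\underline G$. For nonconvex functions, restarts are suggested in [16].

More is known for other methods. The full BFGS method converges for convex $C^2$ functions with a bounded level set [13], and explicit rates for Lipschitz gradients are given in [5, 6]. Cautious updating [8] and its limited-memory versions [7, 10] converge without convexity, but they reject some pairs $(s_k,y_k)$ and with them the equation $H_{k+1}y_k=s_k$. If this equation is always kept, convergence for all smooth functions bounded below is impossible [4]. The closest positive results known to us are those of Powell [14], for the Polak–Ribière method with exact line searches, and of Shanno [15], for a conjugate gradient method of memoryless BFGS type. They exclude convergence to a nonstationary point for functions with bounded second derivatives.

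Our main result concerns Algorithm VL with three additional rules, which we call the balanced algorithm. For every differentiable $f$ it satisfies

$$\prod_{k=0}^{n-1}|g_k|\le Q^n\prod_{k=0}^{n-1}|y_k|,\qquad n\ge1, \tag{1.2}$$

where $Q$ depends only on the parameters of the algorithm, including the memory. This gives a theorem of Shanno's type for any fixed memory and any $C^1$ function. For a bounded level set it gives convergence for convex $C^1$ functions, and $\liminf|g_k|=0$ for nonconvex analytic functions under a monotonicity condition on the steps. Under the assumption of [16] it gives the iteration bound $O(\kappa\log(1/\epsilon))$ for relative accuracy $\epsilon$.

For Algorithm VL itself we prove convergence under the hypothesis of [13], and the bound $O(\kappa^2\log(1/\epsilon))$ under the assumption of [16]. None of these bounds depends on $N$.

Section 2 recalls Algorithm VL, and Section 3 contains estimates for its corrections and updates. In Section 4 we derive a determinant inequality on which all the theorems rest. The balanced algorithm is stated in Section 5, and convergence is treated in Section 6.

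As in [16], the index $k$ is often dropped, and $+$, $-$ stand for $k+1$, $k-1$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The letter $C$ denotes positive constants, not always the same, which depend only on the parameters of Algorithm VL. We suppose that all $g_k\ne0$, since otherwise a stationary point has been found.

## 2 The algorithm of Vlček and Lukšan

In this section we collect the facts about Algorithm VL which will be needed. Its parameters include the memory $\hat m$, a number $\theta>1$ and tolerances $\delta_2,\varepsilon_D,\varepsilon_E,\varepsilon_F\in(0,1)$. We list only necessary conditions for a correction or a block update to be made. The remaining tests in [16] do not affect the proofs.

### 2.1 Corrections for conjugacy

Iteration $k$ stores a pair $(\hat s,\hat y)$. It is either $(s,y)$ or, for $k\ge1$, the corrected pair

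$$\hat s=\rho(s-\alpha\hat s_-),\qquad \hat y=y-\alpha\hat y_-, \tag{2.1}$$

where

$$\alpha=s^T\hat y_-/\hat b_-,\quad \gamma=\hat s_-^Ty-s^T\hat y_-,\quad \hat b=b-\alpha^2\hat b_-,\quad \bar b=\hat b-\alpha\gamma,\quad \rho=\hat b/\bar b .$$

A correction is made only if

$$\hat b>0,\quad \bar b>\delta_2b,\quad |\alpha\gamma|\le\hat b,\quad |\hat s_-|\le\theta|s_-|,\quad |\hat y_-|\le\theta|y_-|. \tag{2.2}$$

The first method also requires $|\gamma|\le\hat b$. A corrected pair satisfies $\hat s^T\hat y_-=0$. For an uncorrected pair we set $\alpha=0$, $\rho=1$ and $\hat b=\bar b=b$. In both cases $\hat s^T\hat y=\hat s^Ty=\hat b$.

### 2.2 The updates

Let $m=\min[k+1,\hat m]$ and $\mathcal I_k=\{k-m+1,\dots,k\}$. Let $S,Y$ have the columns $\hat s_i,\hat y_i$, $i\in\mathcal I_k$. Put

$$A=S^TY,\quad a_{ij}=\hat s_i^T\hat y_j,\quad \tau=\operatorname{Tr}A,\quad \zeta=b/|y|^2,$$

and let $R$ be the upper triangular part of $A$, including the diagonal. We have $H_0=I$, and every update has the form

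$$H_+=SK^{-T}MK^{-1}S^T+\zeta\,(I-SK^{-T}Y^T)(I-YK^{-1}S^T) \tag{2.3}$$

with $K$ nonsingular and $M$ symmetric positive definite.

We call (2.3) a *triangular update* if $K=R$ and $M=\operatorname{diag}[\tilde b_i]_{i\in\mathcal I_k}$, where $\tilde b_i>0$ and $\tilde b_k=\hat b_k$. Algorithm VL uses only the BNS update, for which all $\tilde b_i=\hat b_i$.

The two *block updates* have $K=A$ and $M=A^TXA$. They are used only if $(a_{ij}-a_{ji})^2\le a_{ii}a_{jj}$ for all $i,j$, which implies

$$\|A-A^T\|_F\le\tau. \tag{2.4}$$

For the first block update, let $\mu=1$ and $T=I$ if the latest pair is uncorrected. Otherwise let $\mu=2$, and let $T$ differ from $I$ only in the entry $T_{m,m-1}=-\gamma/\hat b$. Partition $\tilde A=T^TA$ so that $\tilde A_{22}$ has order $\mu$. This block is diagonal, and its entries are the last $\mu$ numbers $\hat b_i$. With

$$Z=\tilde A_{11}-\tilde A_{12}\tilde A_{22}^{-1}\tilde A_{21},\quad F_1=\tilde A_{22}^{-1}\tilde A_{12}^T,\quad F_2=\tilde A_{22}^{-1}\tilde A_{21},\quad P_i=\begin{bmatrix}I&0\\-F_i&I\end{bmatrix},$$

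relations (3.7), (5.1) and Theorem 3.2 in [16] give

$$X=TP_1\operatorname{diag}\big[(ZZ^T)^{-1/2},\tilde A_{22}^{-1}\big]P_1^TT^T. \tag{2.5}$$

Blocks of order zero are omitted. This update is used only if

$$\|\tilde A_{22}^{-1}\|\le1/(\varepsilon_D\tau),\qquad (1+\|F_2\|_F^2)\,\|Z^{-1}\|\le1/(\varepsilon_E\tau). \tag{2.6}$$

For the second block update, $A=UL$, where $U$ is upper triangular, $L$ is lower triangular and their diagonals coincide. Here $X=U^{-T}U^{-1}$, and the update is used only if

$$L_{mm}^2\ge\varepsilon_F\tau,\qquad L_{ii}^2\ge\varepsilon_F\|L\|_F^2,\quad 1\le i\le m. \tag{2.7}$$

In all these cases $H_+$ is positive definite. Moreover, both $K^{-1}A$ and $K^{-T}M$ leave the last unit vector fixed, so that

$$H_+\hat y=\hat s. \tag{2.8}$$

## 3 Properties of the corrections and updates

In this section and the next, $f$ is any differentiable function, and each iteration may use any triangular update or any admissible block update. We begin with the corrections.

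**Lemma 3.1.** *Every iteration satisfies*

(a) $\delta_2b/2\le\hat b\le b$, $\ 0<\rho\le1/\delta_2$, $\ \rho^2/\hat b\le1/(\delta_2^2b)$,

(b) $\alpha^2\hat b_-\le\min[b,t\sigma]$ *for* $k\ge1$,

(c) $|\hat s^Tg_+|\le C\hat b$, $\ |\alpha|\le Ct$.

**Proof.** For an uncorrected pair everything follows from $s^Tg_+=b-\sigma$ and (1.1). Let the pair be corrected. Then (a) follows from $\hat b\le b$ and $\delta_2b<\bar b\le2\hat b$, see (2.2).

By (2.8) for the preceding iteration,

$$\alpha\hat b_-=s^TH^{-1}\hat s_-=-t\,\hat s_-^Tg,\qquad \hat b_-=\hat s_-^TH^{-1}\hat s_-. \tag{3.1}$$

The Schwarz inequality gives $\alpha^2\hat b_-\le s^TH^{-1}s=t\sigma$. Together with $\hat b>0$ this proves (b).

By (3.1) and (b), $\hat s^Tg=\rho(-\sigma+\alpha^2\hat b_-/t)\in[-\rho\sigma,0]$, and $\rho\sigma=\hat b\sigma/\bar b\le C\hat b$. Since $\hat s^Tg_+=\hat b+\hat s^Tg$, the first inequality in (c) follows. Applying it to the preceding iteration and using (3.1), we get the second. □

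**Lemma 3.2.** *If a block update is used, then $\|X\|$, $\|M^{-1}\|$ and $\|A^{-1}\|$ are at most $C/\tau$.*

**Proof.** (i) For the first update, $P_1^T\tilde AP_2=\operatorname{diag}[Z,\tilde A_{22}]$. Hence (2.5) yields

$$M^{-1}=P_2\operatorname{diag}\big[(Z^TZ)^{-1/2},\tilde A_{22}^{-1}\big]P_2^T,$$

and $\|M^{-1}\|\le(1+\|F_2\|^2)\|Z^{-1}\|+\|\tilde A_{22}^{-1}\|\le C/\tau$ by (2.6).

We have $\|T^{\pm1}\|\le2$, $\tilde A_{12}=A_{12}$ and $\|A_{21}\|\le2\|\tilde A_{21}\|\le2\tau\|F_2\|$. Thus (2.4) and (2.6) give $\|F_1\|\le(1+2\|F_2\|)/\varepsilon_D$. Therefore

$$\|X\|\le4\big((1+\|F_1\|^2)\|Z^{-1}\|+\|\tilde A_{22}^{-1}\|\big)\le C/\tau .$$

(ii) For the second update, $M=L^TL$, and (2.7) implies

$$\|L^{-1}\|\le\|L\|^{m-1}/|\det L|\le\varepsilon_F^{-m/2}/\|L\|_F\le C/\sqrt\tau .$$

The matrix $J=L^{-T}U=L^{-T}AL^{-1}$ is upper triangular with unit diagonal. Its entries above the diagonal are entries of $J-J^T=L^{-T}(A-A^T)L^{-1}$, so they are bounded by (2.4). Since $\det J=1$, also $\|J^{-1}\|\le C$. Hence $\|X\|=\|J^{-1}L^{-T}\|^2\le C/\tau$.

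(iii) In both cases $\|M^{1/2}A^{-1}\|^2=\|X\|$, which gives $\|A^{-1}\|^2\le\|M^{-1}\|\,\|X\|$. □

To describe the next direction vector, we define

$$w=K^{-1}S^Tg_+,\qquad q=g_+-Yw,\qquad c=K^{-T}(Mw-\zeta Y^Tq),$$

where the components of $w$ and $c$ are indexed by $\mathcal I_k$. Then (2.3) gives

$$H_+g_+=\zeta q+Sc,\qquad h_+=w^TMw+\zeta|q|^2. \tag{3.2}$$

We also put

$$v_j=\hat y_j\big/\sqrt{\hat b_j},\qquad \beta=\max_{j\in\mathcal I_k}|v_j|^2,\qquad \chi=\max_{i,j\in\mathcal I_k,\ i\le j}|v_j^T\hat s_i| .$$

**Lemma 3.3.** *Every update satisfies*

$$|g_+|^2\le\big(1/\zeta+\|YM^{-1/2}\|^2\big)h_+. \tag{3.3}$$

*For the BNS update and the block updates, $\|YM^{-1/2}\|^2\le C\beta$. For the block updates also*

$$\tau|c|^2\le C\big(h_++\beta\zeta^2|q|^2\big),\qquad |g_+-q|\le C\chi\sqrt\beta. \tag{3.4}$$

**Proof.** Inequality (3.3) follows from $|g_+|\le|q|+\|YM^{-1/2}\|\,|M^{1/2}w|$, the Schwarz inequality and (3.2). For the BNS update the columns of $YM^{-1/2}$ are the vectors $v_j$. For a block update we use $\|Y\|^2\le\beta\tau$ and Lemma 3.2. The same facts give the first part of (3.4), because

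$$|c|\le\|X\|^{1/2}|M^{1/2}w|+\zeta\|A^{-1}\|\,\|Y\|\,|q| .$$

For $i<j$ in $\mathcal I_k$ we have $y_j=\hat y_j+\alpha_j\hat y_{j-1}$. Lemma 3.1 therefore yields $|\hat s_i^Ty_j|\le2\chi\sqrt{b_j}\le C\chi\sqrt\tau$. It also yields $|\hat s_i^Tg_{i+1}|\le C\hat b_i\le C\chi\sqrt\tau$, since $v_i^T\hat s_i=\hat b_i^{1/2}$. Writing $g_+=g_{i+1}+\sum_{j=i+1}^ky_j$, we obtain $|S^Tg_+|\le C\chi\sqrt\tau$. Consequently $|g_+-q|=|YA^{-1}S^Tg_+|\le C\chi\sqrt\beta$. □

## 4 A determinant inequality

The determinant argument of Powell [13] and of Byrd and Nocedal [2] requires each matrix to be an update of the preceding one. Limited-memory matrices do not have this property. In this section we apply the argument to an auxiliary sequence of matrices, which is built from all pairs and is never computed.

We fix weights $\omega_j>0$ such that

$$\omega_j|v_j|^2\le1,\qquad j\ge0. \tag{4.1}$$

In iteration $k$ we define the partial sums $z_j=\zeta q+\sum_{i\in\mathcal I_k,\,i\le j}c_i\hat s_i$ for $k-m\le j\le k$. Thus $z_{k-m}=\zeta q$ and $z_k=H_+g_+$. We set

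$$E_0=|g_0|^2,\qquad E_{k+1}=\zeta^2|q|^2+\sum_{j\in\mathcal I_k}\omega_j(v_j^Tz_j)^2 .$$

**Lemma 4.1.** *Let (4.1) hold and $C_0=2/(\delta_2^2(1-\varepsilon_2))$. Then*

$$\prod_{k=0}^{n-1}\frac{C_0\,\sigma_kE_k}{\omega_kh_k^2}\ge1,\qquad n\ge1. \tag{4.2}$$

**Proof.** (i) We construct matrices $0\prec W_k\preceq I$, starting with $W_0=I$. Let

$$W_k'=W_k-\frac{W_k\hat s_k\hat s_k^TW_k}{\hat s_k^TW_k\hat s_k}+\omega_kv_kv_k^T .$$

This is the direct BFGS update of $W_k$ with the pair $(\hat s_k,\omega_k\hat y_k)$. Hence it is positive definite and $\det W_k'/\det W_k=\omega_k\hat b_k/\hat s_k^TW_k\hat s_k$, see [11].

Since $W_k'\preceq I+\omega_kv_kv_k^T$, the largest eigenvalue of $W_k'$ is at most 2 and all the others are at most 1. We obtain $W_{k+1}$ from $W_k'$ by lowering the largest eigenvalue to 1 if it exceeds 1. Then $W_{k+1}\preceq I$, $W_{k+1}\preceq W_k'$ and $\det W_{k+1}\ge\frac12\det W_k'$. Therefore

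$$1\ge\det W_n\ge\prod_{k=0}^{n-1}\frac{\omega_k\hat b_k}{2\,\hat s_k^TW_k\hat s_k}. \tag{4.3}$$

(ii) The matrix $W_j'-\omega_jv_jv_j^T$ annihilates $\hat s_j$ and is at most $W_j$. Thus

$$z^TW_{j+1}z\le u^TW_ju+\omega_j(v_j^Tz)^2\quad\text{whenever } z-u \text{ is a multiple of }\hat s_j. \tag{4.4}$$

Applying (4.4) successively to the partial sums of iteration $k$, and using $W_{k-m+1}\preceq I$, we get

$$z_j^TW_{j+1}z_j\le E_{k+1},\qquad k-m\le j\le k. \tag{4.5}$$

Write $\hat s_{k+1}=-\rho_{k+1}t_{k+1}z$. If this pair is uncorrected, then $z=z_k$. If it is corrected, then $z-z_{k-1}$ is a multiple of $\hat s_k$ and $v_k^Tz=0$, so that $z^TW_{k+1}z\le z_{k-1}^TW_kz_{k-1}$ by (4.4). In both cases (4.5) gives $z^TW_{k+1}z\le E_{k+1}$.

We have shown that $\hat s_k^TW_k\hat s_k\le\rho_k^2t_k^2E_k$ for $k\ge1$, and this is also true for $k=0$. By Lemma 3.1(a) and (1.1),

$$\frac{2\,\hat s_k^TW_k\hat s_k}{\hat b_k}\le\frac{2\sigma_k^2E_k}{\delta_2^2b_kh_k^2}\le\frac{C_0\,\sigma_kE_k}{h_k^2},$$

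and (4.2) follows from (4.3). □

The next lemma estimates $E_+$. The estimate for triangular updates does not involve $\|R^{-1}\|$, which no safeguard controls.

**Lemma 4.2.** *Let (4.1) hold. A triangular update satisfies*

$$E_+\le\max\Big[\zeta,\ \max_{j\in\mathcal I_k}\omega_j\tilde b_j/\hat b_j\Big]\,h_+. \tag{4.6}$$

*A block update satisfies*

$$E_+\le C\Big(\zeta^2|q|^2+\Lambda\big(h_++\beta\zeta^2|q|^2\big)\Big),\qquad \Lambda=\max_{i,j\in\mathcal I_k,\ i\le j}\frac{\omega_j(v_j^T\hat s_i)^2}{\tau}. \tag{4.7}$$

**Proof.** The numbers $\hat y_j^Tz_j$ are the components of $\zeta Y^Tq+R^Tc$. For $K=R$ this vector equals $Mw$. Hence $\omega_j(v_j^Tz_j)^2=(\omega_j\tilde b_j/\hat b_j)\,\tilde b_jw_j^2$, and (4.6) follows from (3.2).

For a block update, (4.1) gives $\sqrt{\omega_j}\,|v_j^Tz_j|\le\zeta|q|+\sqrt{m\Lambda\tau}\,|c|$. It remains to use (3.4). □

## 5 The balanced algorithm

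By (3.3) and Lemma 4.2, the ratio $E_+|g_+|^2/h_+^2$ is bounded if the stored pairs suggest scaling factors comparable with $\zeta$ and, for a block update, the entries of $A$ are not too large. In this section we enforce such a bound.

Let $\Gamma\ge1$ be given. We call a pair $(\hat s_i,\hat y_i)$ *balanced* in iteration $k$ if

$$\zeta_k|\hat y_i|^2/\Gamma\ \le\ \hat b_i\ \le\ \Gamma\zeta_k|\hat y_i|^2. \tag{5.1}$$

**Algorithm 5.1** *(balanced algorithm)*

*Data:* The data of Algorithm VL, including the choice of the first or second method, and a number $\Gamma\ge1$.

*Step 1: Initiation.* Given $x_0$, set $H_0:=I$ and $k:=0$.

*Step 2: Line search.* Find a step along $-Hg$ which satisfies (1.1), and compute $s,y,b,\zeta$.

*Step 3: Correction.* Store the corrected pair (2.1) if it passes the tests of Algorithm VL and is balanced. Otherwise store $(s,y)$.

*Step 4: Block update.* If the chosen block update passes the tests of Algorithm VL, all stored pairs are balanced, and $a_{ij}^2\le\Gamma a_{ii}a_{jj}$ for $i<j$, define $H_+$ by this update and go to Step 6.

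*Step 5: Triangular update.* For $i\in\mathcal I_k$, let $\tilde b_i$ be the point of $[\zeta|\hat y_i|^2/\Gamma,\ \Gamma\zeta|\hat y_i|^2]$ nearest to $\hat b_i$. Define $H_+$ by (2.3) with $K=R$ and $M=\operatorname{diag}[\tilde b_i]$.

*Step 6: Loop.* Set $k:=k+1$ and go to Step 2.

The pair $(s,y)$ is always balanced. Hence $\tilde b_k=\hat b_k$ in Step 5, and (2.8) holds in every iteration. The new tests use $|\hat y|^2$ and entries of $S^TY$ and $Y^TY$, which Algorithm VL already forms.

Step 5 changes only the weights of the older pairs. Multiplying the term $ss^T/b$ of the BFGS formula by a scalar is a classical device, see Biggs [1]. The rules do not restrict the size of $\zeta$ or the angle between $s$ and $y$, so they impose no bound on the condition number of $H_+$.

## 6 Global convergence

In this section we treat first Algorithm 5.1 and then Algorithm VL. We write $\mathcal L=\{x: f(x)\le f(x_0)\}$ and $e_k=f(x_k)-\inf f$.

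**Assumption 6.1.** *The function $f$ is continuously differentiable, and $\mathcal L$ has finite diameter $\ell$.*

**Lemma 6.1.** *Let $f$ be convex and satisfy Assumption 6.1. Then every sequence of descent steps satisfying (1.1) has $\sigma_k\to0$ and $y_k\to0$. If $\liminf|g_k|=0$, then $e_k\to0$ and $g_k\to0$. If $f\in C^2$, then*

$$\lim_{j\to\infty}\ \max_{j-\hat m\le i\le j}(s_i^Ty_j)^2/b_j=0. \tag{6.1}$$

**Proof.** The values $f(x_k)$ converge, so $\sigma_k\to0$ by (1.1). Any subsequence of indices $j$ has a further subsequence along which $x_{j+l}\to\bar x_l$ for $-\hat m\le l\le1$. It suffices to prove $y_j\to0$ and (6.1) along the latter.

The values $f(\bar x_l)$ coincide, and $\nabla f(\bar x_l)^T(\bar x_{l+1}-\bar x_l)=0$ for $l\le0$. Thus both $\bar x_l$ and $\bar x_{l+1}$ minimize the convex function $f(x)-\nabla f(\bar x_l)^Tx$. It follows that all $\bar x_l$ have the same gradient $\bar g$, which gives $y_j\to0$. All $\bar x_l$ lie in the convex set $\mathcal F$ of minimizers of $f(x)-\bar g^Tx$.

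Let $f\in C^2$ with Hessian $G$. Since $\nabla f$ is constant on $\mathcal F$, we have $G(x)(x'-x)=0$, and hence $G(x)(x'-x'')=0$, for all $x,x',x''\in\mathcal F$. Put $G_j=\int_0^1G(x_j+us_j)\,du$. Then $y_j=G_js_j$ and $(s_i^Ty_j)^2/b_j\le s_i^TG_js_i$. The right side tends to zero by continuity of $G$.

Finally, $e_k\le\ell|g_k|$ by convexity, and $e_k$ decreases. Thus $\liminf|g_k|=0$ implies $e_k\to0$. Every cluster point is then a minimizer, so $g_k\to0$. □

### 6.1 Convergence of the balanced algorithm

**Theorem 6.1.** *For every differentiable function $f$, Algorithm 5.1 satisfies*

$$\prod_{k=0}^{n-1}|g_k|\le Q^n\prod_{k=0}^{n-1}|y_k|,\qquad n\ge1,$$

*where $Q=C\,\Gamma^{5/2}$ is independent of $f$, $N$, $x_0$ and $n$.*

**Proof.** We use Lemma 4.1 with $\omega_j=|v_j|^{-2}=\hat b_j/|\hat y_j|^2$.

(i) Let $H_+$ be defined in Step 5. Then $\omega_j\tilde b_j/\hat b_j=\tilde b_j/|\hat y_j|^2\le\Gamma\zeta$ and $\|YM^{-1/2}\|^2\le\sum_j|\hat y_j|^2/\tilde b_j\le m\Gamma/\zeta$. By (4.6) and (3.3),

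$$E_+\le\Gamma\zeta h_+,\qquad \zeta|g_+|^2\le(1+m\Gamma)h_+ .$$

(ii) Let $H_+$ be defined in Step 4. Then $\beta\le\Gamma/\zeta$ and $\omega_j\le\Gamma\zeta$ for $j\in\mathcal I_k$. Further, $(v_j^T\hat s_i)^2=a_{ij}^2/a_{jj}\le\Gamma\tau$ for $i\le j$, so that $\Lambda\le\Gamma^2\zeta$. Since $\zeta|q|^2\le h_+$, inequality (4.7) and Lemma 3.3 give

$$E_+\le C\Gamma^3\zeta h_+,\qquad \zeta|g_+|^2\le C\Gamma h_+ .$$

(iii) By (i), (ii) and $E_0=h_0=|g_0|^2$, we have $E_k/h_k^2\le C\Gamma^4/|g_k|^2$ for all $k\ge0$. The pair stored in iteration $k$ is balanced in that iteration, so

$$\sigma_k/\omega_k\le C\Gamma b_k/\zeta_k=C\Gamma|y_k|^2 .$$

Hence the $k$-th factor in (4.2) is at most $C\Gamma^5|y_k|^2/|g_k|^2$. □

If corrections and block updates are switched off, Algorithm 5.1 is the L-BFGS method with the weights of Step 5. Then $\delta_2$ can be replaced by 1 in $C_0$, and the proof gives $Q^2=2\Gamma(1+\hat m\Gamma)/(1-\varepsilon_2)^2$.

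For one of the nonconvex results we need steps which satisfy

$$f(x_k)\ge f(x_k+us_k)\ge f(x_{k+1}),\qquad 0\le u\le1. \tag{6.2}$$

Under Assumption 6.1 such Wolfe steps always exist. For $d=-Hg$ one can take the smallest $t>0$ with $\nabla f(x+td)^Td=\varepsilon_2g^Td$, since the slope is below $\varepsilon_2g^Td$ on $[0,t)$. Condition (6.2) and the argument for $s_k\to0$ below are due to Ortega and Rheinboldt [12, Section 14.1].

**Theorem 6.2.** *Let $f\in C^1$. Algorithm 5.1 has the following properties.*

(a) *If $y_k\to0$, then $\liminf|g_k|=0$. In particular, if $\{x_k\}$ converges, its limit is stationary.*

(b) *If $f$ is convex and Assumption 6.1 holds, then $e_k\to0$ and $g_k\to0$.*

(c) *Let Assumption 6.1 and (6.2) hold, and let $f$ be constant on no nondegenerate segment in $\mathcal L$. Then $\liminf|g_k|=0$. Under Assumption 6.1, the condition on segments holds for every real analytic $f$.*

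**Proof.** (a) Theorem 6.1 gives $\min_{k<n}|g_k|\le(Q/n)\sum_{k<n}|y_k|\to0$. Since no $g_k$ vanishes, $\liminf|g_k|=0$. If $x_k\to\bar x$, then $g_k\to\nabla f(\bar x)$ and $y_k\to0$, so $\nabla f(\bar x)=0$.

(b) This follows from (a) and Lemma 6.1.

(c) If $s_k\not\to0$, there is a subsequence with $x_k\to x'$ and $x_{k+1}\to x''\ne x'$. By (6.2), $f$ equals $\lim f(x_k)$ on the segment $[x',x'']$, which is excluded. Hence $s_k\to0$. Uniform continuity of $\nabla f$ on $\mathcal L$ gives $y_k\to0$, and (a) applies.

An analytic function which is constant on a segment in $\mathcal L$ is constant on the whole line through it. This is impossible for bounded $\mathcal L$. □

Some restriction in the nonconvex case is unavoidable. Diao [4, Theorem 1] constructs $f\in C^\infty(\mathcal R^2)$, bounded below and with Lipschitz gradient but with unbounded $\mathcal L$, on which exact Wolfe steps give $|g_k|=1$ for all $k$. The example applies to every method with $H_0=I$, $H_+\succ0$ and $H_+y=s$. It covers Algorithm 5.1, because exact line searches give $\alpha=0$ by (3.1).

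Theorem 6.1 also yields rates. The passage from a product inequality to rates follows the pattern used for the full BFGS method in [5, 6].

**Theorem 6.3.** *Let $f$ be convex and bounded below, and let $|\nabla f(x)-\nabla f(x')|\le\overline G|x-x'|^\nu$ on $\mathcal R^N$, where $0<\nu\le1$. Put $p=1+1/\nu$. For all $n\ge1$, Algorithm 5.1 satisfies*

(a) $\min_{k<n}|g_k|^p\le p\,Q^p\,\overline G^{1/\nu}e_0/(\varepsilon_1n)$,

(b) $e_n\le\overline G\,(Q\ell)^{1+\nu}\big(2/(\varepsilon_1n)\big)^\nu$, *if Assumption 6.1 holds,*

(c) $e_n\le e_0\exp\big(-\varepsilon_1n\underline G/(Q^2\overline G)\big)$, *if $\nu=1$ and $|\nabla f|^2\ge2\underline G(f-\inf f)$ on $\mathcal L$ with $\underline G>0$.*

*In particular, (c) holds under the assumption of Theorem 6.1 in [16].*

**Proof.** The function $\varphi(x)=f(x)-f(x_k)-g_k^T(x-x_k)$ is nonnegative, $\varphi(x_{k+1})\le\sigma_k$ and $\nabla\varphi(x_{k+1})=y_k$. For $u=(|y_k|/\overline G)^{1/\nu}$ we get

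$$0\le\varphi\Big(x_{k+1}-u\frac{y_k}{|y_k|}\Big)\le\sigma_k-u|y_k|+\frac{\overline Gu^{1+\nu}}{1+\nu}=\sigma_k-\frac{|y_k|^p}{p\,\overline G^{1/\nu}} .$$

By (1.1), the inequality between arithmetic and geometric means, and Theorem 6.1,

$$\sum_{k<n}\frac{e_k-e_{k+1}}{|g_k|^p}\ge\frac{\varepsilon_1}{p\,\overline G^{1/\nu}}\sum_{k<n}\frac{|y_k|^p}{|g_k|^p}\ge\frac{\varepsilon_1n}{p\,\overline G^{1/\nu}Q^p}. \tag{6.3}$$

The left side of (6.3) is at most $e_0/\min_{k<n}|g_k|^p$, which proves (a).

In case (b) we have $e_k\le\ell|g_k|$. The left side is then at most $\ell^p\int_{e_n}^\infty u^{-p}du=\nu\ell^pe_n^{-1/\nu}$, and we use $\nu p=1+\nu\le2$.

In case (c) it is at most $\sum_{k<n}(e_k-e_{k+1})/(2\underline Ge_k)\le\ln(e_0/e_n)/(2\underline G)$. □

### 6.2 Convergence of the original algorithm

Without the rules of Section 5, we control the stored pairs by means of the Hessian.

**Lemma 6.2.** *Suppose that $|y_k|^2\le\overline Gb_k$ for all $k$. Then Algorithm VL satisfies*

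$$\big|v_k-y_k/\hat b_k^{1/2}\big|^2\le C\overline G\min[1,t_k],\qquad |v_k|^2\le C\overline G,\qquad |g_{k+1}|^2\le C\overline Gh_{k+1}. \tag{6.4}$$

*If also $\underline G|s_k|^2\le b_k$ for all $k$, where $\underline G>0$, then $|\hat s_k|^2/\hat b_k\le C/\underline G$.*

**Proof.** The first left side vanishes for an uncorrected pair. For a corrected pair, (2.2) and Lemma 3.1(a) give

$$\frac{\alpha^2|\hat y_-|^2}{\hat b}\le C\,\frac{\alpha^2\hat b_-}{b}\,\frac{|y_-|^2}{b_-},$$

and $\alpha^2\hat b_-/b\le C\min[1,t]$ by Lemma 3.1(b) and (1.1). This proves the first inequality, and the second follows from it. The third follows from Lemma 3.3 and $1/\zeta\le\overline G$. The displayed estimate also holds with $\hat s_-,s_-$ in place of $\hat y_-,y_-$, which gives the last assertion by (2.1). □

Under both hypotheses of the lemma, $1/(C\kappa)\le\zeta|v_i|^2\le C\kappa$ and $a_{ij}^2\le C\kappa\,a_{ii}a_{jj}$. Thus, under the assumption of [16], the two algorithms coincide as soon as $\Gamma\ge C\kappa$.

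**Theorem 6.4.** *Let $f\in C^2$ be convex and satisfy Assumption 6.1. Then Algorithm VL, with either method, satisfies $e_k\to0$ and $g_k\to0$.*

**Proof.** Let $\overline G$ bound the Hessian on the compact convex set $\mathcal L$. Then $|y_k|^2\le\overline Gb_k$, so (6.4) holds. By Lemma 6.1 it suffices to refute the assumption that $|g_k|\ge\eta>0$ for all $k$. We choose

$$\omega_j=\min\big[|v_j|^{-2},\Omega\big],$$

where $\Omega\ge1$ will be fixed later. The constants $C'$ below may depend on $f$, $x_0$ and $\eta$, but not on $k$ or $\Omega$. With $r_k=\sigma_kE_{k+1}/(\omega_kh_{k+1}^2)$, inequality (4.2) becomes

$$1\le\frac{C_0\,\sigma_{n-1}}{\omega_{n-1}|g_0|^2}\prod_{k=0}^{n-2}C_0r_k. \tag{6.5}$$

(i) By (6.4), the numbers $1/h_k$, $1/\omega_k$ and $\beta_k$ are at most $C'$. Lemma 6.1 gives $\sigma_k\to0$ and $y_k\to0$, so $b_k\to0$ and $t_k\to0$. Then $\alpha_k\to0$ by Lemma 3.1(c).

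It follows from (2.1), (2.2) and (6.4) that $\hat s_i-\rho_is_i\to0$ and $v_j-y_j/\hat b_j^{1/2}\to0$. The vectors $s_i$ and $v_j$ are bounded. Hence (6.1) and Lemma 3.1(a) imply $\chi_k\to0$. We also obtain

$$1/\omega_k\le C(1/\zeta_k+1/\Omega)\quad\text{for all sufficiently large }k. \tag{6.6}$$

(ii) Let $k$ be large and let the BNS update be used. Then $E_+\le(\zeta+\Omega)h_+$ by (4.6). Since $b/\zeta=|y|^2$ and $b\zeta\le|s|^2\le\ell^2$, inequality (6.6) gives

$$r_k\le C'b\,(1/\zeta+1/\Omega)(\zeta+\Omega)\le C'\big(2b+\Omega|y|^2+\ell^2/\Omega\big).$$

(iii) Let $k$ be large and let a block update be used. By (3.4) and $\chi_k\to0$ we have $|q|\ge\eta/2$. Hence $\zeta|q|/h_+\le1/|q|\le2/\eta$ by (3.2). Since $\Lambda\le\Omega\chi^2/\tau$ and $\sigma\le C\hat b\le C\tau$, inequality (4.7) gives

$$r_k\le C'\sigma\,(1+\Omega\chi^2/\tau)\le C'(\sigma+\Omega\chi^2).$$

(iv) Thus $\limsup r_k\le C'\ell^2/\Omega$. We fix $\Omega$ so large that this bound is less than $1/(2C_0)$. The right side of (6.5) then tends to zero, which is a contradiction. □

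**Theorem 6.5.** *Let $f$ be strongly convex with modulus $\underline G>0$, let $\nabla f$ have Lipschitz constant $\overline G$, and put $\kappa=\overline G/\underline G$. Then Algorithm VL, with either method, satisfies*

$$e_n\le e_0\exp\big(-n/(C\kappa^2)\big),\qquad n\ge1 .$$

**Proof.** Both hypotheses of Lemma 6.2 hold, and $1/\overline G\le\zeta\le1/\underline G$. Choose $\omega_j=|v_j|^{-2}$. Then $\omega_j\le|\hat s_j|^2/\hat b_j\le C/\underline G$ and $\Lambda\le\max_i|\hat s_i|^2/\tau\le C/\underline G$. Since $\beta\le C\overline G$, Lemma 4.2 gives $E_+\le C\kappa\zeta h_+$ for every update.

Put $\xi_k=\kappa\overline G\sigma_k/|g_k|^2$. For $k\ge1$, (6.4) yields $\kappa t_k\le C\xi_k$, and therefore

$$\sigma_kE_k/h_k^2\le C\xi_k\zeta_{k-1},\qquad \zeta_k/\omega_k\le C(1+\kappa t_k)\le C(1+\xi_k).$$

For $k=0$ we have $\sigma_0E_0/h_0^2=\xi_0/(\kappa\overline G)\le\xi_0\zeta_{n-1}$ and $\zeta_0/\omega_0=1$. Let $\bar\xi$ be the arithmetic mean of $\xi_0,\dots,\xi_{n-1}$. Then (4.2) gives

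$$1\le\prod_{k<n}C\xi_k(1+\xi_k)\le\big(C\bar\xi(1+\bar\xi)\big)^n,$$

so $\bar\xi\ge1/C$. Finally, (1.1) and $|g_k|^2\ge2\underline Ge_k$ imply $e_{k+1}\le(1-2\varepsilon_1\xi_k/\kappa^2)e_k$. Hence $e_n\le e_0\exp(-2\varepsilon_1n\bar\xi/\kappa^2)$. □

## 7 Conclusions

Both methods of [16] converge, without any change, for convex $C^2$ functions with a bounded level set. Under the original assumption their linear rate does not depend on the dimension.

With the three rules of Section 5 the methods satisfy (1.2) for every differentiable function. For a bounded level set, this covers convex $C^1$ functions and, with steps satisfying (6.2), gives a stationary cluster point for nonconvex analytic functions.

Our constants depend on the memory and the tolerances, and they are large for the parameter values used in [16]. We have not tested the balanced algorithm numerically, and we do not claim (1.2) for the unchanged algorithm.
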